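\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\Pow}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\LARGE\textbf{Successive Rough Set Approximations\\[2mm] of Unbounded Depth}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{6mm}

\noindent\textbf{Abstract.} We study which operators on the powerset of an $n$-element set are compositions of lower and upper approximations based on equivalence relations on that set. Gopaulsingh solved this problem for two layers. When any number of layers is allowed, we prove that it is PSPACE-complete, even though the input lists all $2^n$ values of the operator. The largest number of layers which a decomposable operator can require is $2^{2^{n+O(\log n)}}$, and no first-order sentence about the powerset and the operator characterises decomposability. We then let the layers use $h$ hidden points, which start outside the set being approximated, and find a sharp threshold. For each fixed $\varepsilon>0$, PSPACE-hardness and doubly exponential depth persist for $h\le(1-\varepsilon)n$. For $h=n+3$, every monotone operator fixing the empty set decomposes into $O(n^22^n)$ layers.

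\vspace{4mm}
\noindent\textbf{Keywords:} Rough Sets $\cdot$ Successive Approximations $\cdot$ PSPACE-Completeness $\cdot$ Reconfiguration

\section{Layered Approximations}

Suppose that a system passes each subset of a finite set $V$ through several rough approximations, and that only the final outputs can be observed. Gopaulsingh \cite{Gop} proposed recovering the layers from these outputs, by analogy with Fourier analysis. For each of the four ways of composing two approximations, that paper gives an algorithm which finds the layers from the fully defined operator, and characterises when they are unique. The analogy raises a more basic question. An observer will not usually know that there are two layers, or that there are layers at all. Which operators have a decomposition, and how long must it be?

In this paper we determine the complexity of the first question, and answer the second up to a lower order term in the top exponent. Let $n=|V|$. We show that deciding decomposability from the full table of an operator is PSPACE-complete (Theorem \ref{t:pspace}). Some decomposable operators need $2^{2^{n-O(\log n)}}$ layers, and none needs more than $2^{n2^n}$ (Theorem \ref{t:depth}). Without any complexity assumption, we deduce that no finite list of first-order axioms characterises the decomposable operators (Corollary \ref{c:fo}). We also find the cause of the difficulty, which is a lack of room. With $n+3$ additional hidden points, every monotone operator fixing $\emptyset$ has a decomposition of singly exponential depth (Proposition \ref{p:univ}). With $(1-\varepsilon)n$ hidden points, both the hardness and the doubly exponential depth remain.

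Single approximation operators have simple axiomatic characterisations, see \cite{Mar}, and general inverse problems for approximations are discussed in \cite{Mani}. The closest results on unbounded depth concern upper approximations alone. Their compositions correspond to products of equivalence relations, which form the gossip monoid. Brouwer, Draisma and Frenk \cite{BDF} showed that $\binom n2$ factors always suffice there. Fenner, Johnson and Kambites \cite{FJK} proved that membership is NP-complete when the input is an $n\times n$ matrix. Erlebach, Michail and Morawietz \cite{EMM} study this problem in terms of temporal graphs and solve it in time $2^{O(n^2)}$, which is quasi-polynomial in the size of a full table. So our lower bounds come from mixing the two kinds of approximation. Kozen \cite{Koz} proved that membership in a transformation monoid is PSPACE-complete, but his reduction encodes a computation in the generators, while ours are fixed by $n$. Finally, every map on $\{0,1\}^n$ can be computed in place by $4n-3$ arbitrary updates of single coordinates \cite{BGT,GR}. Our results show how badly this fails for monotone updates (Remark 6.1).

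The proof turns decomposition into graph recolouring, which Bonsma and Cereceda \cite{BC} proved PSPACE-complete. A different link between colourings and extra registers appears in \cite{Bri}. We encode machines by constraints along a path, following Wrochna \cite{Wro}. We need graphs which remain hard to recolour with almost twice as many colours. Decoding a colouring at this ratio is in the spirit of Brakensiek and Guruswami \cite{BG}, and the same ratio occurs for set cover reconfiguration in \cite{HO}. The new steps are the passage from colourings to fully defined operators in Section 4, and the construction in Section 5, which represents exponentially large graphs of this kind on few points.

\section{Basic Concepts}

All sets are finite, $[m]=\{1,\dots,m\}$, and logarithms are to base $2$. For an equivalence relation $E$ on a set $W$, the lower and upper approximations \cite{Paw} of $X\subseteq W$ are
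\[
L_E(X)=\{x\in W \mid [x]_E\subseteq X\},\qquad U_E(X)=\{x\in W\mid [x]_E\cap X\ne\emptyset\}.
\]
We call $L_E$ and $U_E$ \emph{layers}. If $\{x,y\}$ is the only class of $E$ with more than one element, the layers are \emph{elementary} and are written $L_{xy}$ and $U_{xy}$. Products are applied from right to left. We say that a point has value $1$ if it lies in the current set and value $0$ otherwise. Thus $L_{xy}$ gives both points the value $x\wedge y$, and $U_{xy}$ gives both the value $x\vee y$.

An \emph{operator on $V$} is a map $F:\Pow(V)\to\Pow(V)$, and its \emph{table} lists all its values. It is \emph{monotone} if it preserves inclusion. Every layer is monotone and fixes both the empty set and the whole set.

\begin{definition}
A \emph{decomposition} of $F$ of \emph{depth} $d\ge1$ with $h$ \emph{hidden points} consists of a set $W\supseteq V$ with $|W\setminus V|=h$ and layers $\Phi_1,\dots,\Phi_d$ on $W$ such that
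\[
F(X)=\Phi_d\cdots\Phi_1(X)\cap V\qquad\text{for all }X\subseteq V.
\]
We call $F$ \emph{decomposable} if it has a decomposition with no hidden points.
\end{definition}

\begin{definition}
Let $D(n,h)$ be the least $d$ such that every decomposable operator on $n$ points has a decomposition of depth at most $d$ with at most $h$ hidden points. Let $D(n)=D(n,0)$.
\end{definition}

\noindent From complexity theory we use only Savitch's theorem and the space hierarchy theorem, see \cite{AB}.

\section{Properties of Layered Approximations}

We first see what layers can do when a few spare points are available.

\begin{lemma}\label{l:elem}
Every layer on $W$ is a product of at most $2|W|$ elementary layers.
\end{lemma}

\begin{proof}
For each class $\{x_1,\dots,x_m\}$ of an upper layer, apply $U_{x_1x_2},\dots,U_{x_1x_m}$ and then repeat this list. The first pass collects the disjunction of the values at $x_1$, and the second distributes it. Lower layers are dual.
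\end{proof}

\noindent Let $o_1,o_2,x,y$ be distinct. On sets which avoid $o_1$ and $o_2$, the following products perform the assignments shown and change nothing else:
\begin{equation}\label{e:assign}
L_{o_1o_2}U_{o_2y}U_{o_2x}:\ y\leftarrow y\vee x,\qquad
L_{o_1o_2}L_{o_2y}U_{o_2x}:\ y\leftarrow y\wedge x,\qquad
L_{o_1y}:\ y\leftarrow0.
\end{equation}

\begin{lemma}\label{l:dnf}
Let $o_1,o_2,o_3,y$ be distinct points of $W\setminus S$, where $S\subseteq W$. Let $f:\Pow(S)\to\{0,1\}$ be monotone with $f(\emptyset)=0$. There is a product of $O(|S|2^{|S|})$ elementary layers which, on every $X$ avoiding $o_1,o_2,o_3$, performs $y\leftarrow y\vee f(X\cap S)$ and changes nothing else.
\end{lemma}

\begin{proof}
Write $f$ as a disjunction of at most $2^{|S|}$ non-empty conjunctions of points. Using \eqref{e:assign}, compute each conjunction at $o_3$, perform $y\leftarrow y\vee o_3$, and reset $o_3$ to $0$.
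\end{proof}

\begin{proposition}\label{p:univ}
An operator $F$ on $n$ points has a decomposition with some number of hidden points iff it is monotone and $F(\emptyset)=\emptyset$. In that case it has one of depth $O(n^22^n)$ with $n+3$ hidden points.
\end{proposition}

\begin{proof}
The conditions are necessary because each layer satisfies them. Conversely, take hidden points $o_1,o_2,o_3$ and $x'$ for $x\in V$. By Lemma \ref{l:dnf}, give each $x'$ the value which $x$ has in $F(X)$. Then perform $x\leftarrow0$ and $x\leftarrow x\vee x'$ for each $x$.
\end{proof}

\noindent We will also need spare points which are part of the visible set, and whose initial values we therefore cannot choose. An \emph{update} is a monotone operator which fixes $\emptyset$ and can change the value of only one specified point. For an operator $G$ on $S$, take a set $O=\{o_1,o_2,o_3,o_4\}$ of new points and define an operator on $S\cup O$ by
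\[
\widehat G(X)=\begin{cases}G(X)&\text{if }X\cap O=\emptyset,\\ S\cup O&\text{otherwise.}\end{cases}
\]

\begin{proposition}\label{p:hat}
If $G$ is a product of updates, then $\widehat G$ is decomposable.
\end{proposition}

\begin{proof}
Apply the upper layer whose only non-singleton class is $O$, and then $L_{o_1o_2}U_{o_2x}$ for each $x\in S$. A set meeting $O$ becomes $S\cup O$, which all later layers fix. A set avoiding $O$ is unchanged. Now simulate the updates in turn. To update $x$, compute its new value at $o_4$ by Lemma \ref{l:dnf}, and perform $x\leftarrow0$, $x\leftarrow x\vee o_4$ and $o_4\leftarrow0$.
\end{proof}

\section{Decomposing Colouring Operators}

We next attach an operator to two colourings of a graph. The graph is described by a set $M$ of points, and may be exponentially larger than $M$.

\begin{definition}
A \emph{frame} on a set $\Omega$ of vertices is a family $(P_x,Q_x)_{x\in M}$ of pairs of subsets of $\Omega$ with $P_x\cap Q_x=\emptyset$. It \emph{separates} $u$ from $v$ if $u\in P_x$ and $v\in Q_x$ for some $x$. In the \emph{graph} of the frame, distinct vertices are adjacent unless each is separated from the other.
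\end{definition}

\noindent\textbf{Notation:} Put $A_v=\{x\in M\mid v\in P_x\}$ and $B_v=\{x\in M\mid v\notin Q_x\}$. Then $A_v\subseteq B_v$, and distinct $u,v$ are adjacent iff $A_u\subseteq B_v$ or $A_v\subseteq B_u$. Let $\Gamma$ be a set of $k$ colours, disjoint from $M$. For proper colourings $\gamma,\delta:\Omega\to\Gamma$ and $X\subseteq M\cup\Gamma$, define
\begin{align*}
S_\gamma(X)&=\{v\in\Omega\mid A_v\subseteq X\text{ and }(X\cap M\not\subseteq B_v\text{ or }\gamma(v)\in X)\},\\
T_{\gamma\delta}(X)&=(X\cap M)\cup\delta(S_\gamma(X)).
\end{align*}
The \emph{colouring operator} $T_{\gamma\delta}$ is monotone and fixes $\emptyset$. Call $v$ \emph{active} in $X$ if $A_v\subseteq X\cap M\subseteq B_v$. An active $v$ lies in $S_\gamma(X)$ iff $\gamma(v)\in X$. Whether an inactive vertex lies in $S_\gamma(X)$ depends only on $X\cap M$.

\vspace{2mm}
\noindent\textbf{Example 4.1} Let $\Omega=\{u,v\}$ and $M=\emptyset$, so that the graph is one edge. Let $\gamma$ give $u,v$ the colours $1,2$ and let $\delta$ give them $2,1$. Then $T_{\gamma\delta}$ exchanges the values of the points $1$ and $2$. Recolouring the edge by way of a third colour corresponds to exchanging the two values by way of a third point.

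\begin{lemma}\label{l:active}
Let $\gamma,\delta,\zeta$ be proper colourings.

\vspace{1mm}
\noindent (i) If $v$ is active in $X$, then $\delta(v)\in T_{\gamma\delta}(X)$ iff $\gamma(v)\in X$.

\noindent (ii) $T_{\delta\zeta}T_{\gamma\delta}=T_{\gamma\zeta}$.
\end{lemma}

\begin{proof}
(i) If $u\in S_\gamma(X)$ and $u\ne v$, then $A_u\subseteq X\cap M\subseteq B_v$, so $\delta(u)\ne\delta(v)$. Hence $\delta(v)\in T_{\gamma\delta}(X)$ iff $v\in S_\gamma(X)$, that is, iff $\gamma(v)\in X$.

(ii) The sets $X$ and $T_{\gamma\delta}(X)$ have the same intersection with $M$. Together with (i), this gives $S_\delta(T_{\gamma\delta}(X))=S_\gamma(X)$.
\end{proof}

\noindent We say that $\alpha$ can be \emph{recoloured} to $\beta$ if they are joined by a sequence of proper colourings in $\Gamma$, each differing from the previous one in at most one vertex.

\begin{proposition}\label{p:yes}
If $\alpha$ can be recoloured to $\beta$, then $\widehat T_{\alpha\beta}$ is decomposable.
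\end{proposition}

\begin{proof}
By Lemma \ref{l:active}(ii) and Proposition \ref{p:hat}, it is enough to write $T_{\gamma\delta}$ as a product of updates when $\gamma$ and $\delta$ agree except possibly at $v$. For $\kappa\in\Gamma$, consider the update
\[
G_\kappa(X)=(X\setminus\{\kappa\})\cup(T_{\gamma\delta}(X)\cap\{\kappa\}).
\]
Apply each $G_\kappa$ once, with $G_{\gamma(v)}$ last. We claim that $S_\gamma(G_\kappa(X))=S_\gamma(X)$ for $\kappa\ne\gamma(v)$. This is clear unless $\kappa=\gamma(u)$ for some active $u$. In that case $u\ne v$, so $\kappa=\delta(u)$, and $G_\kappa(X)=X$ by Lemma \ref{l:active}(i). Therefore every update sees the same set $S_\gamma$, and the product is $T_{\gamma\delta}$.
\end{proof}

\noindent The next result is an approximate converse. A \emph{cover} is a set of non-empty independent sets of the graph whose union is $\Omega$. The non-empty colour classes of a proper colouring $\gamma$ form a cover, denoted by $\mathcal C(\gamma)$.

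\begin{proposition}\label{p:no}
Let $\alpha,\beta$ be proper colourings and let $n=|M|+k+4$. Suppose that $\widehat T_{\alpha\beta}$ has a decomposition of depth $d$ with $h$ hidden points. Then for $\ell=2(n+h)d$ there are covers
\[
\mathcal C(\alpha)=\mathcal C_0,\ \mathcal C_1,\ \dots,\ \mathcal C_\ell=\mathcal C(\beta)
\]
such that $|\mathcal C_{i-1}\cup\mathcal C_i|\le k+h+5$ for all $i\in[\ell]$.
\end{proposition}

\begin{proof}
Write $T=T_{\alpha\beta}$. By Lemma \ref{l:elem} we may split the decomposition into $\ell$ steps, each an elementary layer or the identity. Consider only inputs $X\subseteq M\cup\Gamma$. After $i$ steps, the value of each of the $n+h$ points is a monotone function $\Pow(M\cup\Gamma)\to\{0,1\}$ of the input. Let $\mathcal F_i$ be the set of these functions. A step creates at most one new function, so $|\mathcal F_{i-1}\cup\mathcal F_i|\le n+h+1$. Since the remaining steps are monotone, for every $i$ we have
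\begin{equation}\label{e:sep}
T(X)\not\subseteq T(Y)\quad\Longrightarrow\quad f(X)=1\text{ and }f(Y)=0\text{ for some }f\in\mathcal F_i.
\end{equation}

\noindent\textbf{Claim 1:} For each $x\in M$, every $\mathcal F_i$ contains the function $f_x$ given by $f_x(X)=1\iff x\in X$.

\vspace{1mm}
Apply \eqref{e:sep} to $\{x\}$ and its complement in $M\cup\Gamma$. The only monotone function which is $1$ on the first set and $0$ on the second is $f_x$.

\vspace{2mm}
For a vertex $v$, put $X_v=A_v\cup\{\alpha(v)\}$ and $Y_v=B_v\cup(\Gamma\setminus\{\alpha(v)\})$.

\vspace{2mm}
\noindent\textbf{Claim 2:} $X_v\setminus Y_v=\{\alpha(v)\}$ and $T(X_v)\setminus T(Y_v)=\{\beta(v)\}$.

\vspace{1mm}
Neither difference meets $M$, since $A_v\subseteq B_v$, and this gives the first equation. As $v$ is active in both sets, Lemma \ref{l:active}(i) puts $\beta(v)$ in the second difference. If $u\in S_\alpha(X_v)$ and $u\neq v$, then $A_u\subseteq A_v\subseteq B_v$. So $\alpha(u)\ne\alpha(v)$ and $u\in S_\alpha(Y_v)$. Hence the second difference contains no other colour.

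\vspace{2mm}
For a monotone $f$, let $I(f)=\{v\mid f(X_v)=1,\ f(Y_v)=0\}$. If $u$ and $v$ are adjacent, then $X_u\subseteq Y_v$ or $X_v\subseteq Y_u$, so $I(f)$ is independent. Let $\mathcal C_i$ consist of the non-empty sets $I(f)$ with $f\in\mathcal F_i$. It is a cover by \eqref{e:sep} and Claim 2. The $|M|$ functions in Claim 1 have $I(f_x)=\emptyset$, so
\[
|\mathcal C_{i-1}\cup\mathcal C_i|\le n+h+1-|M|=k+h+5.
\]
Lastly, Claim 2 gives $\mathcal C_0=\mathcal C(\alpha)$ and $\mathcal C_\ell\supseteq\mathcal C(\beta)$. Replacing $\mathcal C_\ell$ by $\mathcal C(\beta)$ preserves the bound.
\end{proof}

\section{Encoding Computations in Colouring Operators}

Our aim now is a small frame for which recolouring is hard, even when the covers may have almost $2k$ members.

\subsection{Chain Systems}

\begin{definition}
Fix a \emph{block length} $t$, and call the elements of $\Lambda=\{0,1\}^t\times\{0,1\}^t$ \emph{labels}. A \emph{chain system} of length $N\ge2$ is a list $R_1,\dots,R_N\subseteq\Lambda$. A \emph{word} is a list $w=(w_0,\dots,w_N)$ of blocks in $\{0,1\}^t$. Its label at the \emph{site} $s\in[N]$ is $w|_s=(w_{s-1},w_s)$, and it is \emph{legal} if $w|_s\in R_s$ for all $s$. For legal words, $\dist(w,w')$ is the least number of single bit flips leading from $w$ to $w'$ through legal words, or $\infty$ if this is impossible.
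\end{definition}

\noindent Sites $s,s'$ are \emph{near} if $|s-s'|\le1$ and \emph{far} otherwise. A label at $s$ and a label at a near site $s'$ \emph{agree} if they give the same values to the blocks which they share. For $s=s'$ this means that they are equal.

The following lemma is a version of the simulation in \cite{Wro}. We include a proof because we need bit flips and a bound on distances. A \emph{machine} is a deterministic one-tape Turing machine whose head moves at every step. We run it on the cells $0,\dots,N$.

\begin{lemma}\label{l:machine}
For each machine there are a block length $t$, a chain system of each length $N\ge2$, and a legal word $w(C)$ for each configuration $C$, with the following property. If $C'$ is a halting configuration, then $\dist(w(C),w(C'))$ is finite iff the machine runs from $C$ to $C'$, and it is then at least the number of steps of the run. The system and the words can be written down using work space $O(\log N)$.
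\end{lemma}

\begin{proof}
Write a configuration as a string of $N+1$ letters, exactly one of which also records the head and its state. Each step applies one of a fixed set of rules $ab\to a'b'$ to two adjacent cells. Each side of a rule contains exactly one head.

Block $s$ has a bit for each letter, and a first and a second flag for each rule. Cell $s$ \emph{reads} $a$ if the bit of $a$ is its only letter bit which is on. A rule is \emph{open} at $s$ if one of its flags in block $s$ is on, and it then \emph{holds} cells $s$ and $s+1$. A word is legal if:

\vspace{1mm}
\noindent (i) no rule is open at $N$, and no cell is held twice;

\noindent (ii) each cell which is not held reads some letter;

\noindent (iii) the cells held by $ab\to a'b'$ read $ab$ if only its first flag is on, and $a'b'$ if only its second flag is on.

\vspace{1mm}
\noindent Each instance of these conditions involves at most two consecutive blocks, so they define a chain system. Let $w(C)$ read $C$ and have all flags off. To simulate a step, turn on the first flag and then the second, rewrite the two cells, and turn off the first flag and then the second.

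Conversely, assign a string to each legal word as follows. On two cells held by a rule whose first flag is on, take the left side of that rule. Elsewhere take what the cell reads. A letter bit can be flipped only while its cell is held with both flags on. It follows that the string changes only when a first flag is flipped while the second is on, and the rule is then applied forwards or backwards. So a path of words gives a path of forward and backward machine steps which is no longer. Take a shortest such path from $C$ to $C'$. By determinism, a backward step is never followed by a forward one. The last step is not backward, since $C'$ is halting. Hence all steps are forward.
\end{proof}

\noindent The next lemma will let us separate far sites with little more than $\log N$ points. Its use of power sums follows Graham and Sloane \cite{GS}.

\begin{lemma}\label{l:far}
Let $m=\lceil\log N\rceil$. There are $m+O(\log(m+1))$ subsets of $[N]$ such that, whenever $s$ and $s'$ are far, one of them contains $s$ and no site near $s'$. Membership in these subsets can be tested in time polynomial in $m$.
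\end{lemma}

\begin{proof}
Let $g_1,\dots,g_N\subseteq[m]$ be the first $N$ sets of the reflected Gray code. They are distinct, and consecutive ones differ in one element. Take the $m$ subsets $\{s\mid i\in g_s\}$ for $i\in[m]$.

Suppose that none of these works for the far pair $(s,s')$. Then $g_s$ lies in the union of the sets $g_{s''}$ with $s''$ near $s'$. These sets agree outside two elements, so $|g_s\setminus g_{s''}|\le2$ for each such $s''$. Put
\[
\chi(s)=\Big(|g_s|,\ \sum_{i\in g_s}i,\ \sum_{i\in g_s}i^2\Big).
\]
If $\chi(s)=\chi(s'')$, then $g_s\setminus g_{s''}$ and $g_{s''}\setminus g_s$ have the same size, which is at most two, the same sum and the same sum of squares. They are then equal and hence empty, which is impossible as $s\ne s''$. So $\chi(s)\ne\chi(s'')$.

The values of $\chi$ lie in a box of at most $(m+1)^6$ triples. It remains to find subsets of the box which meet all requirements of the form ``contain this triple and avoid these three'', where the three differ from the first but may coincide. There are at most $(m+1)^{24}$ requirements, and a uniformly random subset meets each with probability at least $1/16$. The method of conditional expectations finds, in time polynomial in $m$, a subset meeting at least $1/16$ of those not yet met. After $O(\log(m+1))$ rounds all are met, and we take the pre-images under $\chi$.
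\end{proof}

\subsection{The Frame of a Chain System}

Fix a chain system and two legal words $w^-$ and $w^+$. Choose integers $K\ge3$ and $q$ and a prime $p$, and put
\[
\Delta=|\Lambda|K,\qquad r=qp^2,\qquad k=Kr,\qquad b=2+\Delta\lceil\log(r+1)\rceil.
\]
We assume that
\begin{equation}\label{e:par}
p\ge2b\qquad\text{and}\qquad q\ge5\Delta^9p^2.
\end{equation}

\noindent\textbf{Colours and tokens.} Let $\Gamma=[K]\times[q]\times\mathbb F_p^2$. The three coordinates of a colour are its \emph{track}, \emph{zone} and \emph{position}. A \emph{token} is a pair consisting of a label and a colour. Its \emph{type} is the pair consisting of its label and its track. There are $\Delta$ types, with $r$ tokens of each. Tokens at near sites \emph{match} if their colours are equal and their labels agree.

\vspace{2mm}
\noindent\textbf{Vertices.} A \emph{segment} at $s$ is a subset of $R_s$ consisting of one label, or of two labels which differ in one bit. A set $J\subseteq R_s\times[K]$ of types is \emph{admissible} at $s$ if, for every segment $e$ at $s$, at least two tracks $j$ satisfy $e\times\{j\}\subseteq J$. A \emph{vertex at $s$} is a set of tokens with distinct types and distinct zones, whose set of types is admissible at $s$. Thus a vertex is non-empty and has at most $\Delta$ tokens. Let $\Omega$ be the disjoint union over all sites of these sets of vertices.

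Give each vertex a \emph{name} of $b$ bits, recording its site modulo $3$ and its token, if any, of each type. Distinct vertices at near sites have distinct names.

\vspace{2mm}
\noindent\textbf{Pairs of the first kind.} For each subset in Lemma \ref{l:far}, let $P$ consist of the vertices whose site is in the subset. Let $Q$ consist of those whose site is far from every site in the subset. These pairs separate $u$ from $v$ exactly when their sites are far.

\vspace{2mm}
\noindent\textbf{Pairs of the second kind.} Using $p\ge2b$, assign distinct slopes in $\mathbb F_p$ to the elements $(i,a)$ of $[b]\times\{0,1\}$. Choose residues $\sigma,\sigma'$ modulo $3$, and labels $\lambda,\lambda'$ which agree when placed at near sites with these residues. This makes sense because the residues of near sites determine their difference. Choose also a track $j$, a zone $z$, an element $(i,a)$, and a line in $\mathbb F_p^2$ with the slope of $(i,a)$. For every such choice, form the following pair.

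\begin{itemize}
\item $P$ consists of the vertices with site congruent to $\sigma$ and $i$th name bit $a$, which contain a token with label $\lambda$, track $j$, zone $z$ and position on the line.
\item $Q$ consists of the vertices with site congruent to $\sigma'$ and $i$th name bit $1-a$, which contain a token with label $\lambda'$, track $j$, zone $z$ and position on the line.
\end{itemize}

\noindent In all cases $P\cap Q=\emptyset$, so we have a frame. Counting the choices gives
\begin{equation}\label{e:size}
|M|\le\log N+O(\log\log(4N))+18|\Lambda|^2\,bk/p.
\end{equation}

\begin{lemma}\label{l:graph}
The graph of this frame has the following properties.

\vspace{1mm}
\noindent (i) Two vertices are non-adjacent if their sites are far, or if their sites are near and they contain matching tokens.

\noindent (ii) If $u$ and $v$ are at near sites and are equal or non-adjacent, then they contain matching tokens or have two zones in common.
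\end{lemma}

\begin{proof}
(i) Far sites are handled by the pairs of the first kind. Let $u\ne v$ be at near sites and contain matching tokens. Their names differ in some bit $i$, which is $a$ for $u$, say. The line with the slope of $(i,a)$ through the common position gives a pair separating $u$ from $v$. By symmetry $v$ is also separated from $u$.

(ii) If $u=v$, any token matches itself. Otherwise a pair of the second kind, with data $(i,a)$ and $z$, separates $u$ from $v$. Another, with data $(i',a')$ and $z'$, separates $v$ from $u$. Both zones occur in both vertices, so we may assume $z=z'$. A vertex has at most one token in a zone, so the two pairs involve the same token of $u$ and the same token of $v$. These tokens have the same track and zone, and their labels agree. In the name of $u$, bit $i$ is $a$ and bit $i'$ is $1-a'$, so $(i,a)\ne(i',a')$. Both positions therefore lie on the same two lines of different slopes, and they coincide.
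\end{proof}

\noindent Let $(w^1,\dots,w^K)$ be a list of legal words, one for each track. A map $\Omega\to\Gamma$ \emph{follows} this list if each vertex, at site $s$ say, receives the colour of one of its tokens whose type is $(w^j|_s,j)$ for some $j$. Two vertices at near sites with the same colour then contain matching tokens. So the map is a proper colouring, by Lemma \ref{l:graph}(i).

By admissibility, every vertex at $s$ has tokens with label $w^-|_s$. Let $\alpha$ give it the colour of the one with the least track. Define $\beta$ from $w^+$ in the same way.

\begin{lemma}\label{l:complete}
If $\dist(w^-,w^+)$ is finite, then $\alpha$ can be recoloured to $\beta$.
\end{lemma}

\begin{proof}
Two colourings which follow the same list can be recoloured to each other one vertex at a time, since all the intermediate maps follow that list too. Now $\alpha$ follows $(w^-,\dots,w^-)$ and $\beta$ follows $(w^+,\dots,w^+)$. Join these lists by following a path from $w^-$ to $w^+$ and making each bit flip on one track at a time. It is enough to find a colouring which follows two consecutive lists.

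Such lists differ on only one track, and all their entries lie in $\{w,w'\}$ for two legal words differing in one bit. For each $s$, the set $e=\{w|_s,w'|_s\}$ is a segment. So each vertex at $s$ has tokens of all types in $e\times\{j\}$ for two tracks $j$. The lists have the same entry on at least one of these tracks. Give the vertex the colour of the corresponding token.
\end{proof}

\subsection{Reading Words from Covers}

We now prove a converse of Lemma \ref{l:complete} for covers with almost $2k$ members. The idea is that at each site more than half of the members vote for a single segment, and that two majorities must share a voter.

\begin{definition}
An independent set $I$ \emph{points to} a token $\tau$ at $s$ if, for every set $Z$ of at most $\Delta$ zones, some vertex of $I$ at $s$ contains $\tau$ and contains no other token with zone in $Z$.
\end{definition}

\begin{lemma}\label{l:point}
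If $I$ points to $\tau$ at $s$ and to $\tau'$ at a near site $s'$, then $\tau$ and $\tau'$ match. In particular, $I$ points to at most one token at each site.
\end{lemma}

\begin{proof}
Choose $u\in I$ at $s$ which contains $\tau$ and has no other token in the zone of $\tau'$. Then choose $v\in I$ at $s'$ which contains $\tau'$ and has no other token in any zone of $u$. If a token of $u$ and a token of $v$ share a zone, they must be $\tau$ and $\tau'$. Now apply Lemma \ref{l:graph}(ii).
\end{proof}

\begin{lemma}\label{l:majority}
Let $\mathcal C$ be a cover with at most $2k$ members, and let $s$ be a site. There is a segment $e$ at $s$ such that more than $(1-2/K)k$ members of $\mathcal C$ point at $s$ to a token with label in $e$.
\end{lemma}

\begin{proof}
Everything in this proof takes place at $s$. Call a token \emph{free} if no member of $\mathcal C$ points to it. Let $J\subseteq R_s\times[K]$ be the set of types which have at least $r/K$ free tokens.

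\vspace{2mm}
\noindent\textbf{Claim 1:} For each $I\in\mathcal C$ there is a set $Z_I$ of at most $2\Delta^2$ zones, such that every vertex of $I$ at $s$ consisting of free tokens has two tokens with zones in $Z_I$.

\vspace{1mm}
We may assume that $I$ has a vertex $u$ at $s$. Let $\tau\in u$ be free. Since $I$ does not point to $\tau$, there is a set $Z_\tau$ of at most $\Delta$ zones such that each vertex of $I$ at $s$ containing $\tau$ has another token with zone in $Z_\tau$. Let $Z_I$ be the union of these sets and the set of zones of $u$. By Lemma \ref{l:graph}(ii), a vertex of $I$ consisting of free tokens shares either two zones or a free token with $u$. The claim holds in both cases.

\vspace{2mm}
\noindent\textbf{Claim 2:} $J$ is not admissible.

\vspace{1mm}
Suppose that it is. Choose one free token of each type in $J$, uniformly and independently. Each chosen token lies in a given zone with probability at most $p^2/(r/K)\le\Delta/q$. By \eqref{e:par}, the probability that two of them share a zone is at most $\binom\Delta2\Delta/q\le1/10$. The probability that, for some $I\in\mathcal C$, two of them have zones in $Z_I$ is at most
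\[
2k\binom\Delta2\Big(\frac{2\Delta^3}{q}\Big)^2\le 2\Delta qp^2\cdot\frac{2\Delta^8}{q^2}=\frac{4\Delta^9p^2}{q}\le\frac45.
\]
So some choice avoids both events. It is a vertex, and by Claim 1 it lies in no member of $\mathcal C$. This is a contradiction.

\vspace{2mm}
By Claim 2 there is a segment $e$ such that at least $K-1$ tracks have a type outside $J$ with label in $e$. The number of tokens with label in $e$ which are not free therefore exceeds
\[
(K-1)(1-1/K)r\ge(1-2/K)k.
\]
By Lemma \ref{l:point}, distinct tokens are pointed to by distinct members.
\end{proof}

\begin{lemma}\label{l:sound}
Let $\ell\ge1$, and let $\mathcal C(\alpha)=\mathcal C_0,\dots,\mathcal C_\ell=\mathcal C(\beta)$ be covers with $|\mathcal C_{i-1}\cup\mathcal C_i|\le(2-4/K)k$ for all $i\in[\ell]$. Then $\dist(w^-,w^+)\le N(\ell+1)$.
\end{lemma}

\begin{proof}
Let $e^i_s$ be a segment given by Lemma \ref{l:majority} for $\mathcal C_i$ and $s$. Let $\Pi^i_s$ be the set of all words with $w|_s\in e^i_s$. This is a subcube, that is, it is defined by fixing the values of certain bits.

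We claim that $\Pi^i_s$ meets $\Pi^{i'}_{s'}$ whenever $|i-i'|\le1$. For far sites this holds because the two subcubes restrict different blocks. For near sites, Lemma \ref{l:majority} gives two subsets of $\mathcal C_i\cup\mathcal C_{i'}$, each containing more than half of its members. A common member points at $s$ to a token with label in $e^i_s$, and at $s'$ to a token with label in $e^{i'}_{s'}$. These labels agree by Lemma \ref{l:point}, which proves the claim.

Subcubes which meet pairwise never fix a bit to opposite values, so they have a common word. Hence the subcubes $\Pi^i=\bigcap_s\Pi^i_s$ satisfy $\Pi^{i-1}\cap\Pi^i\ne\emptyset$. All words in $\Pi^i$ are legal, and there are at most $2^N$ of them. So any two of them are at distance at most $N$.

It remains to check the ends. Let $I$ be the class of the colour $\kappa$ under $\alpha$. Every vertex of $I$ at $s$ contains the token $(w^-|_s,\kappa)$. Taking $Z$ to consist of the zone of $\kappa$ shows that $I$ can point to no other token at $s$. Thus $w^-|_s\in e^0_s$ for all $s$, and $w^-\in\Pi^0$. Similarly $w^+\in\Pi^\ell$.
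\end{proof}

\noindent The following proposition collects the results of Sections 4 and 5.

\begin{proposition}\label{p:main}
For each block length $t$ there is a constant $c$ with the following property. Let $w^-,w^+$ be legal words of a chain system of length $N$, and let $n\ge c$ and $h\ge0$ be integers such that either
\[
\text{(a)}\quad h=0\ \text{ and }\ n\ge\log N+c\log n,\qquad\text{or}\qquad\text{(b)}\quad n\ge\log N+h+cn^{29/30}.
\]
Then there is a monotone operator $F$ on an $n$-element set $V$, fixing $\emptyset$ and $V$, such that:

\vspace{1mm}
\noindent (i) if $\dist(w^-,w^+)$ is finite, then $F$ is decomposable;

\noindent (ii) if $F$ has a decomposition of depth $d$ with at most $h$ hidden points, then $\dist(w^-,w^+)\le5Nnd$.

\vspace{1mm}
\noindent The table of $F$ can be written down in time $2^{O(n)}$ using work space $n^{O(1)}$.
\end{proposition}

\begin{proof}
Implied constants depend only on $t$, and we take $c$ large. We first choose the parameters so that \eqref{e:par} holds and
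\begin{equation}\label{e:fit}
|M|+k+4\le n,\qquad k+h+5\le(2-4/K)k.
\end{equation}
Since $\log N\le n$, the middle term of \eqref{e:size} is $O(\log n)$.

In case (a), let $K=8$, let $p$ be a large fixed prime, and let $q=p^3$. Then $b=O(\log p)$, so \eqref{e:par} holds. As $k$ is a large constant, \eqref{e:fit} holds too.

In case (b), let $K=\lceil n^{1/30}\rceil$ and let $p$ be the least prime with $p\ge n^{1/10}$. By Bertrand's postulate, $Kp^2=O(n^{7/30})$. Let $q$ be least such that $k\ge h+5n^{29/30}$. Then $k\le h+6n^{29/30}\le n$. Now $b=O(n^{1/30}\log n)$ and $\Delta^9p^2=O(n^{15/30})$, while $q$ is at least a constant times $n^{22/30}$. So \eqref{e:par} holds. Also $bk/p=O(n^{28/30}\log n)$, which gives
\[
|M|+k+4\le\log N+h+7n^{29/30}\le n.
\]
Finally $(1-4/K)k\ge k-4n^{29/30}\ge h+5$, which completes \eqref{e:fit}.

Add pairs $(\emptyset,\emptyset)$ to the frame until $|M|+k+4=n$. This does not change its graph. Let $F=\widehat T_{\alpha\beta}$. Part (i) follows from Lemma \ref{l:complete} and Proposition \ref{p:yes}. Part (ii) follows from Proposition \ref{p:no} and Lemma \ref{l:sound}, since $h\le n$ gives $\ell+1\le5nd$.

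A vertex is described by its site and its name, which take $O(n)$ bits. Given $R_s$, $w^-|_s$ and $w^+|_s$, we can test in time $n^{O(1)}$ whether such a description is a vertex $v$, and compute $A_v$, $B_v$, $\alpha(v)$ and $\beta(v)$. Each entry of the table is found by running through all descriptions.
\end{proof}

\section{Decomposing Arbitrary Operators}

We can now answer the questions of Section 1, starting with the number of layers.

\begin{theorem}\label{t:depth}
(i) $\log\log D(n)=n+O(\log n)$ as $n\to\infty$.

\vspace{1mm}
\noindent (ii) There is a constant $c'$ such that, whenever $n\ge1$ and $0\le h\le n-c'n^{29/30}$,
\[
\log\log D(n,h)\ge n-h-c'n^{29/30}.
\]
\end{theorem}

\begin{proof}
The products $\Phi_i\cdots\Phi_1$ for $i\in[d]$ in a shortest decomposition are distinct, and there are $2^{n2^n}$ operators. So $\log\log D(n)\le n+\log n$.

For the lower bounds, take a machine which counts through all binary strings between end markers in cells $0$ and $N$, and then halts. Lemma \ref{l:machine} gives legal words at a finite distance of at least $2^{N-1}$. Let $c$ be the constant of Proposition \ref{p:main} for its block length. For (i) use case (a) with $N=\lfloor2^n/n^c\rfloor$. For (ii) use case (b) with $N=\lfloor2^{n-h-cn^{29/30}}\rfloor$, and take $c'\ge c+1$ large, which forces $n$ to be large. In both cases $N\ge n$ for large $n$.

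We obtain a decomposable operator, each of whose decompositions with at most $h$ hidden points has depth at least
\[
\frac{2^{N-1}}{5Nn}\ge2^{N/2}.
\]
Hence $\log\log D(n,h)\ge\log N-1$, and both bounds follow.
\end{proof}

\begin{corollary}\label{c:hidden}
The least number of hidden points which suffices for all monotone operators on $n$ points fixing $\emptyset$ lies between $n-O(n^{29/30})$ and $n+3$. The same holds for those operators which also fix the whole set.
\end{corollary}

\begin{proof}
The upper bound is Proposition \ref{p:univ}. For the lower bound, let $t=1$, $N=2$ and $R_1=R_2=\{(0,0),(1,1)\}$. The two legal words are at infinite distance. Apply case (b) of Proposition \ref{p:main}.
\end{proof}

\subsection{Characterising Decomposable Operators}

\begin{theorem}\label{t:pspace}
It is PSPACE-complete to decide, from the table of an operator, whether it is decomposable. Moreover, for each fixed $0<\varepsilon\le1$, it is PSPACE-hard to distinguish, from the table of an operator $F$ on $n$ points, between the following cases:

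\vspace{1mm}
\noindent (i) $F$ is decomposable;

\noindent (ii) $F$ has no decomposition with at most $(1-\varepsilon)n$ hidden points.
\end{theorem}

\begin{proof}
A nondeterministic algorithm can guess the layers one at a time, storing only the table of their product. So the problem is in PSPACE by Savitch's theorem.

For hardness we may assume that $\varepsilon$ is rational. Take any language in PSPACE. It is decided by a machine which stays within cells $0,\dots,N$, where $N$ is a polynomial in the input length and may be assumed to exceed any given constant. We may also assume that it accepts by clearing its tape and halting in a fixed configuration. Let $w^-$ and $w^+$ be the words given by Lemma \ref{l:machine} for the initial and the accepting configuration. Put
\[
n=\lceil2/\varepsilon\rceil\lceil\log N\rceil,\qquad h=\lfloor(1-\varepsilon)n\rfloor.
\]
Then $n-\log N-h\ge\varepsilon n/2$, so case (b) of Proposition \ref{p:main} applies. The resulting operator satisfies (i) if the input is accepted and (ii) otherwise. Its table is produced in time $2^{O(n)}=N^{O(1)}$.
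\end{proof}

\noindent The usual axioms for a single approximation are first-order sentences whose variables range over the subsets of $V$. The tests of \cite{Gop} for two layers can also be written in this form, with points represented by singletons. No such description exists for unbounded depth.

\begin{corollary}\label{c:fo}
There is no first-order sentence which holds in a finite structure $(\Pow(V),\cup,\cap,-,F)$ exactly when $F$ is decomposable.
\end{corollary}

\begin{proof}
A fixed sentence can be evaluated from the table of $F$ in work space $O(n)$. The reduction in Theorem \ref{t:pspace} uses work space $n^{O(1)}=(\log N)^{O(1)}$. By recomputing entries of the table when they are needed, we could decide every language in PSPACE in polylogarithmic space. This contradicts the space hierarchy theorem.
\end{proof}

\noindent\textbf{Remark 6.1} Proposition \ref{p:no} uses only that each step is monotone and creates at most one new function. Conversely, an elementary layer is a product of two updates. So Theorems \ref{t:depth} and \ref{t:pspace} hold, with the same proofs, when layers are replaced by arbitrary monotone updates. This should be compared with the $4n-3$ updates which always suffice without monotonicity \cite{BGT,GR}.

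\section{Conclusion}

Two layers of approximation can be recovered efficiently from a fully defined operator. For an unrestricted number of layers, we have shown that deciding whether a decomposition exists is PSPACE-complete, and that the shortest one can be exponentially longer than the table. Both effects persist with $(1-\varepsilon)n$ hidden points, and both disappear with $n+3$. Lower and upper approximations therefore generate all monotone operators fixing $\emptyset$ once the universe is roughly doubled, and no smaller factor suffices.

We have not shown that the exponent $n-h$ in Theorem \ref{t:depth}(ii) is optimal when $h$ is a positive fraction of $n$. It also remains open whether the number of hidden points in Corollary \ref{c:hidden} is $n+O(1)$.

\end{document}
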